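\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Attainable rates of strong approximation for the $p$-fold\\
integrated empirical process with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how closely the $p$-fold integrated empirical process with estimated
parameters can be coupled with a sequence of copies of its Gaussian limit. The
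model is smooth, and the estimator is regular and asymptotically linear with a
negligible remainder. For every $p\ge0$ and $0\le\epsilon<1/2$, we give a
necessary and sufficient condition on an arbitrary square integrable influence
function for the error $o_\P(n^{-\epsilon})$ to be attainable. For a real
parameter, $p\ge1$, and an influence function that is piecewise monotone and does
not flatten out in the left tail, the best exponent guaranteed by $q$ moments is
$\min\{1/2,(2p+1)(1/2-1/q)\}$, in place of the classical $1/2-1/q$. In this class
the Koml\'os--Major--Tusn\'ady rate $n^{-1/2}\log n$ is attained almost surely if
$q>2+1/p$, and may be unattainable if $q<2+1/p$. For Student's location model
with $2<\nu<3$ degrees of freedom, fitted by the sample mean, that rate is
attained almost surely for every $p\ge1$, and by no coupling for $p=0$.
\end{abstract}

\section{Introduction}

Let $\{F(\cdot,\theta):\theta\in\Theta\subset\R^d\}$ be a family of continuous
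distribution functions. Let $F=F(\cdot,\theta_0)$ be the true one and $Q$ its
quantile function. The observations are $X_i=Q(U_i)$, where $U_1,U_2,\dots$ are
independent and uniform on $(0,1)$. We write $\F_n$ for the empirical distribution
function of $X_1,\dots,X_n$, $\widehat\theta_n$ for an estimator of $\theta_0$, and
\[
\beta_n(u):=n^{-1/2}\sum_{i=1}^n\big(\one_{\{U_i\le u\}}-u\big)
\quad\text{for}\quad u\in[0,1].
\]
The following process was introduced by \citet{ABL}.

\begin{definition}
Put $\F_n^{(0)}:=\F_n$ and
$\F_n^{(p)}(t):=\int_{(-\infty,t]}\F_n^{(p-1)}\,d\F_n$ for integers $p\ge1$, and
define $F^{(p)}(\cdot,\theta)$ from $F(\cdot,\theta)$ by the same recursion. The
$p$-fold integrated estimated empirical process is
\[
\widehat\alpha_n^{(p)}(t):=\sqrt n\,\big(\F_n^{(p)}(t)-F^{(p)}(t,\widehat\theta_n)\big)
\quad\text{for}\quad t\in\R.
\]
\end{definition}

By their Proposition 1.2, almost surely (a.s.),
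\begin{equation}\label{explicit}
F^{(p)}(t,\theta)=\frac{F(t,\theta)^{p+1}}{(p+1)!},\qquad
\F_n^{(p)}(t)=\frac1{(p+1)!}\prod_{i=0}^p\Big(\F_n(t)+\frac in\Big).
\end{equation}

For $p=0$, weak convergence is due to \citet{Durbin}. \citet{BCCR} approximated
the process by means of a Kiefer process, with an a.s.\ error $O(n^{-\epsilon})$
for some $\epsilon>0$, apart from the remainder of the estimator. For this rate they
require the influence function, in the uniform scale, to be differentiable with
derivative $O(1/(u(1-u)))$. This forces an exponential moment. Theorem 6.1 of
\citet{ABL} carries the result over to every $p$ under the same conditions.

When no parameter is estimated, \citet{KMT} obtain the rate $n^{-1/2}\log n$ with
a sequence of Brownian bridges; we call it the KMT rate. It extends to functions
of bounded variation. For wider classes of functions see \citet{Kol}, \citet{Rio},
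\citet{BM} and \citet{CY}. For unbounded functions with only $q$ moments, the tools
known to us give at best the exponent $1/2-1/q$. These include the weighted
approximations of \citet{CCHM} and the recent couplings of \citet{CMU}. We know of
no earlier necessary and sufficient condition for a rate with estimated
parameters, even for $p=0$.

The aim of this paper is to find how far Theorem 6.1 of \citet{ABL} can be
improved when, as in their Corollary 2.5, any sequence of bridges may be used. We
work in smooth models with regular, asymptotically linear estimators whose
remainder is negligible at the rate considered.

First, we characterize the attainable polynomial rates in probability
(Theorem~\ref{main}). The criterion compares the largest values of the influence
function with its distance from functions of small weighted variation. It needs no
smoothness and no moment beyond the second.

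Second, we give a sufficient condition for a.s.\ approximation which reaches the
KMT rate (Theorem~\ref{as}). For a real parameter and a piecewise monotone
influence function with a nondegenerate left tail, $p$ integrations multiply the
exponent $1/2-1/q$ by $2p+1$, up to the ceiling $1/2$. Examples show that no more
can be gained (Corollary~\ref{moments}). Thus the optimal rate depends on $p$,
which the earlier bounds do not show.

Third, we find this dependence in a standard problem, Student's location model
fitted by the sample mean (Theorem~\ref{student}).

Our constructions split the sample into groups of decreasing size. The error that
one group makes in the estimator is cancelled by a drift added to the Gaussian
process of the next group. Paying for a drift in total variation is a familiar
device in the ergodic theory of stochastic equations; see \citet{HMS}. In strong
approximation, \citet{LW} move the endpoint errors of blocks into another block,
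and they also use changes of variables controlled in total variation. What is
specific here is the choice of drift by duality, which makes the construction meet
the lower bound.

Section~\ref{sec2} contains the general results. Section~\ref{sec3} treats moment
conditions and Section~\ref{sec4} Student's model. The proofs are collected in
Section~\ref{sec5}, and the Appendix lists the cases left open.

\section{Strong approximation}\label{sec2}

\subsection{Some processes and conditions}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and
norm of $L^2(0,1)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or
the Lebesgue measure of a set. For a path $x$ on $[0,1]$ we put
$x[\varphi]:=\int\varphi\,dx$, a Wiener integral if $x$ is Gaussian. The following
conditions are assumed throughout.

\begin{enumerate}
\item[(i)] $\sqrt n(\widehat\theta_n-\theta_0)=\beta_n[\ell]+\zeta_n$, where the
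influence function $\ell:(0,1)\to\R^d$ is centered and square integrable, and
$\zeta_n\to0$ in probability.
\item[(ii)] There is a centered square integrable score $s:(0,1)\to\R^d$ such
that, with $g(u):=\int_0^us$,
\[
\sup_{t\in\R}\big|F(t,\theta)-F(t)-(\theta-\theta_0)\cdot g(F(t))\big|
\le C|\theta-\theta_0|^2\quad\text{for}\quad\theta\in\Theta.
\]
\item[(iii)] $\int_0^1\ell\,s^\top$ is the identity matrix.
\end{enumerate}
Condition (iii) is the usual identity for a regular estimator. It implies that
the components of $\ell$ are linearly independent, and so are those of $g$.

A \emph{sequence of bridges} means Brownian bridges $\B_1,\B_2,\dots$ on an
extension of the probability space, with no restriction on their joint law. Its
error is
\[
\Delta_n^{(p)}:=\sup_{t\in\R}\Big|\widehat\alpha_n^{(p)}(t)
-\frac{F(t)^p}{p!}\big\{\B_n(F(t))-g(F(t))\cdot\B_n[\ell]\big\}\Big|.
\]
The Gaussian process in this formula has the limit law of
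$\widehat\alpha_n^{(p)}$. On an extension, every process with that law has this
form, so our lower bounds apply to all couplings.

\subsection{A necessary and sufficient condition}

For $f$ right-continuous and of bounded variation on $(0,1)$, let
$V_p(f):=\int_{(0,1)}u^{-p}|df(u)|$. For real $\varphi\in L^2(0,1)$ and $r>0$, put
\[
K_p(r;\varphi):=\inf_f\big\{\|\varphi-f\|_2+rV_p(f)\big\},\qquad
\tau_n(\varphi):=\sup_{|A|\le1/n}\|\varphi\one_A\|_2 .
\]
Both are seminorms in $\varphi$. The first is a $K$-functional in the sense of
Peetre; see \citet{BL}. If $\varphi$ is centered, the infimum may be restricted to
centered $f$, and these satisfy $\|f\|_\infty\le V_0(f)\le V_p(f)$. Hence, for
centered $\varphi$,
\begin{equation}\label{trivial}
\min(1,r)\|\varphi\|_2\le K_p(r;\varphi)\le\|\varphi\|_2 .
\end{equation}
We may therefore define
\[
\Lambda_n(r):=\sup_{a\in\R^d\setminus\{0\}}
\frac{\tau_n(a\cdot\ell)}{K_p(r;a\cdot\ell)} .
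\]

\begin{theorem}\label{main}
Fix $p\ge0$. Let $(r_n)$ be positive and nonincreasing with
$\sqrt n\,r_n\to\infty$, and suppose that $\zeta_n=o_\P(r_n)$.
\begin{enumerate}
\item[(a)] If some sequence of bridges gives $\Delta_n^{(p)}=o_\P(r_n)$, then
$\Lambda_n(r_n)\to0$.
\item[(b)] The converse holds if $n^{\epsilon_0}r_n$ is nondecreasing for some
$\epsilon_0\in[0,1/2)$.
\end{enumerate}
In particular, if $0\le\epsilon<1/2$ and $\zeta_n=o_\P(n^{-\epsilon})$, the error
$o_\P(n^{-\epsilon})$ is attainable if and only if $\Lambda_n(n^{-\epsilon})\to0$.
\end{theorem}

The numerator of $\Lambda_n$ measures the contribution to the estimator of values
too rare to obey the central limit theorem. The denominator measures the
fluctuation of $\B_n[\ell]$ that remains hidden when $\B_n(u)$ is known only within
$ru^{-p}$. A rate is attainable when the first is negligible against the second.

\begin{remark}\label{rem}
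If $\ell\in L^q$ with $2\le q<\infty$, H\"older's inequality gives
$\tau_n(|\ell|)=o(n^{1/q-1/2})$. By \eqref{trivial}, the error
$o_\P(n^{1/q-1/2})$ is then attainable whenever $\zeta_n$ is of that order,
however irregular $\ell$ may be.
\end{remark}

\subsection{Almost sure approximation}

\begin{theorem}\label{as}
Fix $p\ge0$ and $0<\epsilon\le1/2$. Suppose that, for some $b>0$, all large $n$
and all $a\in\R^d$,
\begin{equation}\label{ascond}
K_0(n^{-1/2};a\cdot\ell)\le n^{-b}K_p(n^{-\epsilon};a\cdot\ell).
\end{equation}
If $\zeta_n=O(n^{-\epsilon}+n^{-1/2}\log n)$ a.s., there is a sequence of bridges
such that
\[
\Delta_n^{(p)}=O\big(n^{-\epsilon}+n^{-1/2}\log n\big)\quad\text{a.s.}
\]
\end{theorem}

Two classical obstructions complete the picture. The first is the short increment
argument behind the optimality of the KMT rate. The second is the argument of
\citet{Breiman}. It shows that a Kiefer process cannot beat the exponent allowed
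by the moments.

\begin{proposition}\label{classical}
Fix $p\ge0$.
\begin{enumerate}
\item[(a)] If $\zeta_n=o_\P(n^{-1/2}\log n)$, there is $c>0$ such that every
sequence of bridges satisfies $\P\{\Delta_n^{(p)}\ge cn^{-1/2}\log n\}\to1$.
\item[(b)] Let $\B_n=n^{-1/2}\mathbb K(n,\cdot)$ for a Kiefer process $\mathbb K$,
and let $2<q<\infty$. If $\zeta_n$ and $\Delta_n^{(p)}$ are $O(n^{1/q-1/2})$ a.s.,
then $\ell\in L^q$.
\end{enumerate}
\end{proposition}

\section{Rates under moment conditions}\label{sec3}

In this section $d=1$. We say that $\ell$ satisfies $(L_\lambda)$ if it is monotone
near $0$ and, for some $c>0$,
\[
|\ell(2u)-\ell(u)|\ge cu^{-\lambda}\quad\text{for all small }u>0 .
\]
For the sample mean, $(L_0)$ holds when the left tail of $F$ is asymptotically
exponential or of Pareto type. \emph{Piecewise monotone} means monotone on each of
finitely many intervals covering $(0,1)$.

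\begin{corollary}\label{moments}
Let $p\ge0$, $2\le q<\infty$ and $-p<\lambda<1/q$, and put
\[
\epsilon^*:=\frac{2p+1}{1-2\lambda}\Big(\frac12-\frac1q\Big).
\]
Suppose that $\ell\in L^q$ satisfies $(L_\lambda)$ and that
$\zeta_n=O(n^{-1/2}\log n)$ a.s.
\begin{enumerate}
\item[(a)] If $\epsilon^*<1/2$, the error $o_\P(n^{-\epsilon^*})$ is attainable.
\item[(b)] Let $\ell$ be piecewise monotone. Then the a.s.\ error
$O(n^{-\epsilon})$ is attainable for each $0<\epsilon<\min(\epsilon^*,1/2)$. If
$\epsilon^*>1/2$, the a.s.\ error $O(n^{-1/2}\log n)$ is attainable.
\item[(c)] If $\epsilon^*<1/2$ and $r_n=o(n^{-\epsilon^*})$, there are a model and
an estimator satisfying all these assumptions, with $\ell$ monotone, for which no
sequence of bridges gives $\Delta_n^{(p)}=O_\P(r_n)$.
\end{enumerate}
\end{corollary}

Take $p\ge1$ and $\lambda=0$. For piecewise monotone $\ell$ satisfying $(L_0)$,
more than $2+1/p$ moments guarantee the KMT rate, and fewer do not. For $p=0$ no
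finite number of moments guarantees it, as one sees by letting
$\lambda\downarrow0$ in (c). Letting $\lambda\downarrow-p$ shows that, without a
condition on the left tail, the exponent in Remark~\ref{rem} is optimal for every
$p$. The case $q=2$ of (c) shows that a finite variance guarantees no rate at all.

\section{The Student location problem}\label{sec4}

Let $F(t,\theta)=F(t-\theta)$, where $F$ is Student's distribution with $\nu>2$
degrees of freedom, and let $\widehat\theta_n$ be the sample mean. Conditions
(i)--(iii) hold with $\theta_0=0$, $\ell=Q$, $s=-(F''/F')\circ Q$ and $\zeta_n=0$.
The rate statements of \citet{BCCR} and \citet{ABL} do not apply here. By
Proposition~\ref{classical}(b), no Kiefer process gives the a.s.\ error
$O(n^{1/\nu-1/2})$.

\begin{theorem}\label{student}
In this model the following statements hold.
\begin{enumerate}
\item[(a)] For every $p\ge1$ and $\nu>2$, some sequence of bridges gives
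$\Delta_n^{(p)}=O(n^{-1/2}\log n)$ a.s. This order is optimal.
\item[(b)] For $p=0$, the a.s.\ error $O(n^{-\epsilon})$ is attainable for each
$\epsilon<1/2$. However, for every sequence of bridges and every $0<b<1/(\nu-2)$,
\[
\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n^{(0)}}{(\log n)^b}=\infty\quad\text{a.s.}
\]
In particular, the a.s.\ KMT rate is unattainable when $2<\nu<3$.
\end{enumerate}
\end{theorem}

\section{Mathematical developments}\label{sec5}

The letters $C$ and $c$ denote positive constants that do not depend on the sample
size or on the index of a group.

\subsection{Some preliminary bounds}

Put $\|x\|_{(p)}:=\sup_{0<u<1}u^p|x(u)|$ and $\I h(u):=\int_0^uh$. If $x$ is an
empirical process, a bridge, or $\I h$ with $h$ centered, integration by parts
gives $x[f]=-\int x\,df$ a.s. Thus, for linear combinations of such paths,
\begin{equation}\label{parts}
|x[f]|\le\|x\|_{(p)}V_p(f).
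\end{equation}
Set
\[
Z_n:=\beta_n-\B_n-g\cdot(\beta_n-\B_n)[\ell].
\]
Expanding both expressions in \eqref{explicit} about $F(t)$, and using (i) and
(ii), we get
\begin{equation}\label{linear}
\Big|p!\,\Delta_n^{(p)}-\|Z_n\|_{(p)}\Big|\le C|\zeta_n|
+\frac C{\sqrt n}\big(1+\|\beta_n\|_\infty^2+|\beta_n[\ell]|^2+|\zeta_n|^2\big).
\end{equation}
The last term is $O_\P(n^{-1/2})$. If $\zeta_n$ is a.s.\ bounded, it is
$O(n^{-1/2}\log\log n)$ a.s., by the laws of the iterated logarithm of Chung and of
Hartman and Wintner. Since $g$ is bounded, for the upper bounds it is enough to
control
\begin{equation}\label{joint}
D_n:=\sqrt n\,\|\beta_n-\B_n\|_{(p)}+\sqrt n\,\big|(\beta_n-\B_n)[\ell]\big|.
\end{equation}

For the lower bounds, suppose that $a\cdot\ell=\psi+f$ and put
$\chi:=\psi-\langle\psi,s\rangle\cdot\ell$. By (iii),
$\langle f,s\rangle=a-\langle\psi,s\rangle$. Therefore
$Z_n[f]=-(\beta_n-\B_n)[\chi]$, and
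\begin{equation}\label{test}
\big|(\beta_n-\B_n)[\chi]\big|\le\|Z_n\|_{(p)}V_p(f),\qquad
\|\chi\|_2\le C\|\psi\|_2 .
\end{equation}

\subsection{Proof of Theorem~\ref{main}(a)}

Choose $a_n$ with $K_p(r_n;a_n\cdot\ell)=1$ and
$\tau_n(a_n\cdot\ell)=\Lambda_n(r_n)$. Write $a_n\cdot\ell=\psi_n+f_n$, with both
terms centered and $\|\psi_n\|_2+r_nV_p(f_n)\le2$. Let $\chi_n$ be as in
\eqref{test}. By \eqref{linear}, $\|Z_n\|_{(p)}=o_\P(r_n)$. Hence
$\beta_n[\chi_n]-\B_n[\chi_n]\to0$ in probability.

The norms $\|\chi_n\|_2$ are bounded. Consider any subsequence along which they
converge to some $\sigma$. If $\sigma=0$, then $\tau_n(\chi_n)\to0$ along it. If
$\sigma>0$, the sums $n^{-1/2}\sum_{i\le n}\chi_n(U_i)$ converge in law to
$N(0,\sigma^2)$, their variances converge to $\sigma^2$, and each summand has
variance $O(1/n)$. Feller's converse to Lindeberg's theorem gives, for every
$\eta>0$,
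\[
\tau_n(\chi_n)^2\le\eta^2+\int\chi_n^2\one_{\{|\chi_n|>\eta\sqrt n\}}=\eta^2+o(1).
\]
It follows that $\tau_n(\chi_n)\to0$ along the whole sequence. Finally,
$\|f_n\|_\infty\le2/r_n$ and $|\langle\psi_n,s\rangle|\le C$, so
\[
\Lambda_n(r_n)\le\tau_n(\chi_n)+C\tau_n(|\ell|)+\frac2{\sqrt n\,r_n}\longrightarrow0 .
\]
\hfill$\Box$

\subsection{Three lemmas}

Given a positive nonincreasing sequence $(r_k)$, put $\delta_k:=\sqrt k\,r_k$. Define
a norm on $\R^d$ and its dual by
\[
\kappa_k(a):=\sqrt k\,K_p(r_k;a\cdot\ell)
=\inf_f\big\{\sqrt k\,\|a\cdot\ell-f\|_2+\delta_kV_p(f)\big\},\qquad
|x|_k:=\sup_{\kappa_k(a)\le1}a\cdot x .
\]
By Auerbach's lemma there are biorthogonal bases $(a_i)$ and $(x_i)$, depending on
$k$, with $\kappa_k(a_i)=|x_i|_k=1$. They satisfy
\begin{equation}\label{auerbach}
x=\sum_{i=1}^d(a_i\cdot x)x_i,\qquad
\max_i|a_i\cdot x|\le|x|_k\le\sum_{i=1}^d|a_i\cdot x| .
\end{equation}
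If $\delta_k/k^b$ is nondecreasing for some $b\in[0,1/2]$, the definition of
$\kappa_k$ gives
\begin{equation}\label{compare}
(k/k')^{1/2}|x|_k\le|x|_{k'}\le(k/k')^b|x|_k\quad\text{for}\quad k\le k'.
\end{equation}

The first lemma finds a drift with a prescribed effect on the estimator.

\begin{lemma}\label{drift}
Let $\tilde\ell:(0,1)\to\R^d$ be square integrable, and suppose that
$\kappa_k(a)\le2\sqrt k\,K_p(r_k;a\cdot\tilde\ell)$ for all $a$. There is a linear
map $x\mapsto h^x$ from $\R^d$ to the centered functions of $L^2(0,1)$ such that
\[
\langle h^x,\tilde\ell\rangle=x,\qquad\|h^x\|_2\le2d\sqrt k\,|x|_k,\qquad
\|\I h^x\|_{(p)}\le2d\,\delta_k|x|_k .
\]
\end{lemma}

\begin{proof}
The linear form $a\cdot\tilde\ell\mapsto a\cdot x_i$ is well defined and is
dominated by the seminorm $2\sqrt k\,K_p(r_k;\cdot)$. By the Hahn--Banach theorem
it extends to $L^2(0,1)$ with the same bound. Since
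$K_p(r_k;\varphi)\le\|\varphi\|_2$, the extension is $\langle h_i,\cdot\rangle$ with
$\|h_i\|_2\le2\sqrt k$. Testing against $1$ and $\one_{(0,u)}$ shows that $h_i$ is
centered and that $|\I h_i(u)|\le2\delta_ku^{-p}$. Put
$h^x:=\sum_i(a_i\cdot x)h_i$ and use \eqref{auerbach}.
\end{proof}

The second lemma restores the law of a bridge after drifts have been added.

\begin{lemma}\label{girsanov}
Let $W_0,\dots,W_J$ be centered Gaussian processes, adapted to a filtration
$(\mathcal F_j)$, whose sum is $\sqrt n$ times a Brownian bridge. For $j\ge1$,
suppose that $W_j$ is independent of $\mathcal F_{j-1}$ and that
$\operatorname{Var}W_j[\varphi]=N_j\|T_j\varphi\|_2^2$, where $T_j$ is an
orthogonal projection annihilating constants. Let $h_j=T_jh_j$ be
$\mathcal F_{j-1}$-measurable with values in a fixed finite-dimensional space. Put
\[
\rho:=\prod_{j=1}^J\exp\Big(-\frac{W_j[h_j]}{N_j}-\frac{\|h_j\|_2^2}{2N_j}\Big).
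\]
If $\xi$ is uniform on $(0,1)$ and independent of $\mathcal F_J$, there is a
Brownian bridge $\B_n$ such that, on $\{\xi\le\rho\}$,
\[
\sqrt n\,\B_n=\sum_{j=0}^JW_j+\sum_{j=1}^J\I h_j,\qquad
\sqrt n\,\B_n[\ell]=\sum_{j=0}^JW_j[\ell]+\sum_{j=1}^J\langle h_j,\ell\rangle .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the pair of right-hand sides. Let $\mu$ be the law of
$\sqrt n(\B,\B[\ell])$ for a bridge $\B$. Apply the Cameron--Martin formula
conditionally on $\mathcal F_{J-1},\dots,\mathcal F_0$ in turn. It shows that $Y$
has law $\mu$ under $\rho\,d\P$. Hence
\[
\P\{Y\in A,\ \xi\le\rho\}\le\E\big(\rho\one_{\{Y\in A\}}\big)=\mu(A).
\]
The difference between the two extreme terms is a nonnegative measure of mass
$\P\{\xi>\rho\}$. Keep $Y$ on $\{\xi\le\rho\}$. Otherwise replace it by an
independent draw from that measure, normalized. The result has law $\mu$.
\end{proof}

The third lemma couples one group of observations. Its first half is the dyadic
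scheme of \citet{KMT}, in the Haar form used by \citet{Kol} and \citet{Rio}. Its
second half is Lindeberg's replacement method.

\begin{lemma}\label{block}
Let $P$ be a continuous law on $(0,1)$, let $N\ge0$ be an integer, and let
$m\ge1$. Let $\psi:(0,1)\to\R^d$ satisfy $|\psi|\le\eta$ $P$-a.e.\ and
$N\int|\psi|^2dP\le\sigma^2$, where $0<\eta\le\sigma$. The process
$\gamma[\varphi]=\sum_{i\le N}(\varphi(U_i')-P\varphi)$ of a sample from $P$ can be
coupled with a $P$-Brownian bridge $\B^P$ so that, with $W=\sqrt N\,\B^P$,
\[
\E\|\gamma-W\|_\infty\le C\sqrt m\log^2(N+2),\qquad
\E\big|(\gamma-W)[\psi]\big|\le C\big((\eta\sigma^2)^{1/3}+\sigma m^{-1/2}\big).
\]
Here $C$ depends only on $d$, and paths are obtained by taking
$\varphi=\one_{(0,u]}$.
\end{lemma}

\begin{proof}
We may assume $N\ge1$ and, by the quantile transformation, that $P$ is uniform.
Let $L\ge0$ be the least integer with $N2^{-L}\le m$. For a dyadic interval $D$ of
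level less than $L$, with halves $D'$ and $D''$, put
$\varphi_D:=\one_{D'}-\one_{D''}$ and $W[\varphi_D]=\sqrt{N|D|}\,Y_D$. The $Y_D$ are
independent standard normal variables. Define the counts recursively, letting
$N_{D'}$ be the quantile transform of $Y_D$ to the binomial law with parameters
$N_D$ and $1/2$. Tusn\'ady's inequality \citep{BrM} states that
\[
\big|N_{D'}-N_D/2-\sqrt{N_D}\,Y_D/2\big|\le1+Y_D^2/8 .
\]
So $e_D:=(\gamma-W)[\varphi_D]$ satisfies
\[
|e_D|\le2+Y_D^2/4+|Y_D|\,\big|\sqrt{N_D}-\sqrt{N|D|}\big| .
\]
By Chernoff's bound, the last factor exceeds $x$ with probability at most
$2e^{-x^2}$. Hence $\E e^{c|e_D|}\le C$. The count $N_D$ depends only on the normal
variables of the ancestors of $D$, and for fixed $N_D$ the error $e_D$ is a.e.\ an
odd function of $Y_D$. The $e_D$ are therefore centered and orthogonal.

The indicator of $(0,u]$ has at most one nonzero coefficient on the $\varphi_D$ of
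each level, and this coefficient is at most $1$ in absolute value. At the grid
points of level $L$, the error is thus at most $L\max_D|e_D|$, whose mean is at
most $C\log^2(N+2)$. On a cell $D$ of level $L$, the process $\gamma$ differs from
its linear interpolation by $\sqrt{N_D}$ times a uniform empirical process. Likewise
$W$ differs from its interpolation by $\sqrt{N|D|}$ times a bridge. By the
Dvoretzky--Kiefer--Wolfowitz inequality and the Gaussian tail of the supremum of a
bridge, the largest of these differences has mean at most $C\sqrt m\log(N+2)$.
This proves the first bound, however the cells are filled in.

Let $\bar\psi$ be the average of $\psi$ on each cell of level $L$, and write
$\bar\psi=\int\psi+\sum_Dc_D\varphi_D$. Since $N|D|>m$ at levels less than $L$,
orthogonality and Bessel's inequality give
\[
\E\big|(\gamma-W)[\bar\psi]\big|^2\le C\sum_D|c_D|^2
\le\frac{CN}m\sum_D|c_D|^2|D|\le\frac{C\sigma^2}m .
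\]

Now condition on all the $Y_D$. Then $\gamma[\psi-\bar\psi]$ is a sum of independent
centered vectors of norm at most $2\eta$. Its covariance is
$\Sigma'=\sum N_D\Sigma_D$, where the sum is over the cells of level $L$ and
$\Sigma_D$ is the covariance of $\psi$ on $D$. The vector $W[\psi-\bar\psi]$ is
centered Gaussian with covariance $\Sigma=\E\Sigma'$. Before conditioning, $\Sigma'$
is a sum of $N$ independent matrices, and $\operatorname{tr}\Sigma_D\le\eta^2$.
Therefore, in the Hilbert--Schmidt norm,
\[
\operatorname{tr}\Sigma\le\sigma^2,\qquad
\E\|\Sigma'-\Sigma\|^2\le N\sum|D|(\operatorname{tr}\Sigma_D)^2\le\eta^2\sigma^2 .
\]
Smoothing a $1$-Lipschitz function by a Gaussian kernel of width $t$ changes it by
at most $Ct$. The second and third derivatives of the result are bounded by $C/t$
and $C/t^2$. Replace the summands one at a time by Gaussian vectors with the same
covariances, and then interpolate between $\Sigma'$ and $\Sigma$. The Kantorovich
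distance between the two conditional laws is seen to be at most
\[
C\big(t+t^{-2}\eta\operatorname{tr}\Sigma'+t^{-1}\|\Sigma'-\Sigma\|\big).
\]
For $t=(\eta\sigma^2)^{1/3}\le\sigma$, this has mean at most $Ct$. Couple the two
vectors optimally for each of the finitely many values of the counts. Then complete
the sample and the bridge according to their conditional laws.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}

\emph{Step 1: the groups.} Put $b:=1/2-\epsilon_0$, so that $\delta_k/k^b$ is
nondecreasing, and let $n$ be large. Fix an integer $j_0$ with
$\sum_{j\ge1}j^{12}2^{-j-j_0}\le1$. Let
\[
k_j:=2^{\lfloor\log_2n\rfloor-j-j_0}\quad\text{for}\quad1\le j\le J,
\]
where $J$ is the last index with $k_J\ge n^b$. Split the sample into groups of
sizes $N_j:=j^{12}k_j$ for $2\le j\le J$, and $N_1:=n-\sum_{j\ge2}N_j$. Then
$j^{12}k_j\le N_j\le Cj^{12}k_j$ for every $j$. Put
\[
m:=n^{b^2},\qquad\eta:=m^{-1/4}+d\sup_{k\ge n^b}\Lambda_k(r_k).
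\]
We have $\eta\to0$, $J\le\log_2n$ and $\delta_{k_j}\ge cm$.

\emph{Step 2: the large values.} Fix $j$ and write $k=k_j$. By \eqref{auerbach},
$\sqrt k\,\tau_k(|\ell|_k)\le\eta$. The set $E_j:=\{u:|\ell(u)|_k>\eta\}$ therefore
has measure at most $1/k$. Let $P_j$ be the uniform law on $E_j^c$, and let $T_j$
be the orthogonal projection
\[
T_j\varphi:=\one_{E_j^c}(\varphi-P_j\varphi).
\]
For centered $\varphi$ we have
$\varphi-T_j\varphi=\varphi\one_{E_j}-|E_j^c|^{-1}\big(\int_{E_j}\varphi\big)\one_{E_j^c}$.
This gives
\begin{equation}\label{junk}
\sqrt k\,\|a\cdot(\ell-T_j\ell)\|_2\le2\eta\,\kappa_k(a),\qquad
\|\varphi-T_j\varphi\|_1\le2k^{-1/2}\|\varphi\|_2 .
\end{equation}

Let $\B^1,\dots,\B^J$ be independent bridges, independent of the sample. Define
\[
\gamma_j[\varphi]:=\sum_{i\in\text{group }j}T_j\varphi(U_i),\qquad
\gamma_0:=\sqrt n\,\beta_n-\sum_{j=1}^J\gamma_j,\qquad
W_0[\varphi]:=\sum_{j=1}^J\sqrt{N_j}\,\B^j[\varphi-T_j\varphi].
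\]
Let $\mathcal F_0$ be generated by $W_0$ and, for every $j$, by the indices and
values of the observations of group $j$ that fall in $E_j$. The function
$\varphi-T_j\varphi$ differs by a constant from $\one_{E_j}(\varphi-P_j\varphi)$, so
$\gamma_0$ is $\mathcal F_0$-measurable.

The same representation bounds the paths. Group $j$ contributes at most
$2N_j|E_j|$ to $\E\|\gamma_0\|_\infty$. It contributes at most $C(N_j|E_j|)^{1/2}$
to $\E\|W_0\|_\infty$, because $u\mapsto\B^j[\one_{E_j\cap(0,u]}]$ is a bridge run
up to time $|E_j|$. Put $R_0:=(\gamma_0-W_0)[\ell]$. By \eqref{junk} and
\eqref{auerbach}, the contribution of group $j$ to $R_0$ has mean
$|\cdot|_{k_j}$-norm at most $C\eta j^6$. With \eqref{compare} we obtain
\begin{equation}\label{zero}
\E\|\gamma_0-W_0\|_\infty\le C\log^{13}n,\qquad
\E|R_0|_{k_1}\le C\eta\sum_{j\ge1}j^62^{-bj}\le C\eta .
\end{equation}

\emph{Step 3: coupling the groups.} Given $\mathcal F_0$, the remaining $N_j'$
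observations of group $j$ form a sample from $P_j$, and the groups are
independent. With the basis $(a_i)$ for $k=k_j$, write $a_i\cdot\ell=\psi_i+f_i$,
where both terms are centered and
\[
\sqrt k\,\|\psi_i\|_2+\delta_kV_p(f_i)\le2 .
\]
On $E_j^c$ we have $|\psi_i|\le\eta+2/\delta_k\le C\eta$. Also
$N_j'\int\psi_i^2\,dP_j\le Cj^{12}$. Apply Lemma~\ref{block} conditionally on
$\mathcal F_0$, independently in each group, with $\psi=(\psi_1,\dots,\psi_d)$. It
yields $P_j$-bridges $\B^{P_j}$. Put $W_j:=(N_j|E_j^c|)^{1/2}\B^{P_j}$, and let
$\mathcal F_j$ be generated by $\mathcal F_0$ and the first $j$ groups with their
bridges.

The conditional law of $\B^{P_j}$ does not depend on $\mathcal F_{j-1}$, so $W_j$
is independent of $\mathcal F_{j-1}$. Moreover
$\operatorname{Var}W_j[\varphi]=N_j\|T_j\varphi\|_2^2$. Adding variances shows that
$\sum_{j=0}^JW_j$ is $\sqrt n$ times a Brownian bridge.

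Since $N_j'$ is binomial,
$\E|\sqrt{N_j'}-(N_j|E_j^c|)^{1/2}|\le|E_j|^{1/2}\le k^{-1/2}$. The change of
normalization thus adds at most $Ck^{-1/2}$ to each bound of Lemma~\ref{block}. Put
$R_j:=(\gamma_j-W_j)[\ell]$. Using that lemma for the $\psi_i$ and \eqref{parts}
for the $f_i$, we find
\begin{align}
\E\|\gamma_j-W_j\|_\infty&\le C\sqrt m\log^2n,\label{path}\\
\E|R_j|_{k_j}&\le C\Big((\eta j^{12})^{1/3}+\frac{j^6}{\sqrt m}+\frac1{\sqrt{k_j}}
+\frac{\sqrt m\log^2n}{\delta_{k_j}}\Big)\le C\eta^{1/3}j^4 .\nonumber
\end{align}
Together with \eqref{compare} and \eqref{zero}, this gives
\begin{equation}\label{residual}
\E|R_{j-1}|_{k_j}\le C\eta^{1/3}j^4\quad\text{for}\quad1\le j\le J.
\end{equation}

\emph{Step 4: the drifts.} By \eqref{junk}, Lemma~\ref{drift} applies with $k=k_j$
and $\tilde\ell=T_j\ell$ once $\eta\le1/4$. Put $h_j:=T_jh^{R_{j-1}}$. The
projection $T_j$ is self-adjoint, so $\langle h_j,\ell\rangle=R_{j-1}$. By
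Lemma~\ref{drift} and the second bound in \eqref{junk},
\[
\|h_j\|_2\le C\sqrt{k_j}\,|R_{j-1}|_{k_j},\qquad
\|\I h_j\|_{(p)}\le C\delta_{k_j}|R_{j-1}|_{k_j}.
\]
Since $\delta_{k_j}\le2^{-bj}\delta_n$, inequality \eqref{residual} yields
\[
\E\sum_{j=1}^J\frac{\|h_j\|_2}{\sqrt{N_j}}\le C\eta^{1/3}\sum_{j\ge1}j^{-2},\qquad
\E\sum_{j=1}^J\|\I h_j\|_{(p)}\le C\eta^{1/3}\delta_n .
\]
By independence, $\E|W_j[h_j]|\le\sqrt{N_j}\,\E\|h_j\|_2$. So the first bound
implies that $\rho\to1$ in probability in Lemma~\ref{girsanov}.

Let $\B_n$ be the bridge given by that lemma. With probability tending to one,
the residuals $R_0,\dots,R_{J-1}$ are cancelled and
\[
D_n\le\sum_{j=0}^J\|\gamma_j-W_j\|_\infty+\sum_{j=1}^J\|\I h_j\|_{(p)}+|R_J| .
\]
Recall that $\delta_n\ge cn^b$. The first sum has mean $o(\delta_n)$ by
\eqref{zero} and \eqref{path}, and so has the second. Finally,
$\E|R_J|\le C\sqrt{N_J}\le Cn^{b/2}\log^6n=o(\delta_n)$. Hence
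$D_n=o_\P(\delta_n)$. We draw each $\B_n$ from its conditional law given
$U_1,\dots,U_n$, and conclude by \eqref{linear}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{as}}

We may assume $b\le1/2$. Use the norms $|\cdot|_k$ attached to $r_k=k^{-\epsilon}$.
They are nonincreasing in $k$ and satisfy the first inequality in \eqref{compare}.
Put $k^-:=\lfloor k^{1-b}\rfloor$ for $k\ge2$, and $1^-:=0$. Let
\[
\gamma^k(u):=\sum_{k^-<i\le k}\big(\one_{\{U_i\le u\}}-u\big).
\]
By the theorem of \citet{KMT}, there is a process $W^k$, equal to $\sqrt{k-k^-}$
times a bridge, such that
\[
\P\{\|\gamma^k-W^k\|_\infty>C\log k+x\}\le Ce^{-cx}\quad\text{for}\quad x>0 .
\]
We construct $W^k$ from the observations with indices in $(k^-,k]$ and from an
auxiliary variable, independent for each $k$. By the Borel--Cantelli lemma,
\begin{equation}\label{kmt}
\|\gamma^k-W^k\|_\infty=O(\log k)\quad\text{a.s.}
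\end{equation}

We next bound $R^k:=(\gamma^k-W^k)[\ell]$. For all $k\in[2^t,2^{t+1})$, use the
basis $(a_i)$ belonging to $2^t$. By \eqref{ascond}, for large $t$ we can write
$a_i\cdot\ell=\psi_i+f_i$, with centered terms that depend only on $t$, and with
\[
2^{t/2}\|\psi_i\|_2+V_0(f_i)\le2\cdot2^{-bt}.
\]
Kolmogorov's maximal inequality gives
\[
\P\Big\{\max_{k\le2^{t+1}}\Big|\sum_{v\le k}\psi_i(U_v)\Big|>t2^{-bt}\Big\}\le Ct^{-2}.
\]
Hence $\gamma^k[\psi_i]=O(k^{-b}\log k)$ a.s. The same order holds for $W^k[\psi_i]$
by the Gaussian tail bound, and for $(\gamma^k-W^k)[f_i]$ by \eqref{parts} and
\eqref{kmt}. Thus $|R^k|_k=O(k^{-b}\log k)$, and \eqref{compare} gives
\begin{equation}\label{Rk}
|R^k|_{k^-}=O(k^{-b/2}\log k)\quad\text{a.s.}
\end{equation}

For $k\ge2$, let $h^{(k)}$ be the drift of Lemma~\ref{drift} at index $k^-$, with
$\tilde\ell=\ell$ and $x=R^k$. It is independent of $W^{k^-}$, whose sample size is
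at least $k^-/2$ for large $k$. The Gaussian tail bound shows that a.s., for large
$k$,
\[
\big|W^{k^-}[h^{(k)}]\big|\le2\sqrt{k^-\log k}\;\|h^{(k)}\|_2 .
\]
Let $\rho_k$ be the factor in Lemma~\ref{girsanov} that corresponds to adding
$\I h^{(k)}$ to $W^{k^-}$. By \eqref{Rk}, a.s.\ for all large $k$,
\begin{equation}\label{small}
|\log\rho_k|\le k^{-b/3},\qquad\|\I h^{(k)}\|_{(p)}\le\delta_kk^{-b/3},\qquad
|R^k|\le\sqrt k .
\end{equation}
The last inequality uses $|x|\le C\sqrt k\,|x|_k$, which follows from
\eqref{trivial}.

For $n\ge3$, form the chain $n_0=n$, $n_{j+1}=n_j^-$, ending at $n_J=1$. The
corresponding groups partition $\{1,\dots,n\}$, so the pairs
$(\gamma^{n_j},W^{n_j})$ are independent. Apply Lemma~\ref{girsanov} with
$W_j=W^{n_j}$ and with $T_j$ the projection onto centered functions. Take
$h_j=h^{(n_{j-1})}$ if $n_{j-1}>\log n$, and $h_j=0$ otherwise. Call the resulting
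density $\rho^{(n)}$. The large terms of the chain decrease at least
geometrically, so \eqref{small} gives
\[
|\log\rho^{(n)}|\le\sum_{n_j>\log n}n_j^{-b/3}\longrightarrow0\quad\text{a.s.}
\]

We use the same variable $\xi$ for every $n$, as in the standard coupling for
convergent densities \citep{Thorisson}. Since $\xi<1$, a.s.\ we have
$\xi\le\rho^{(n)}$ for all large $n$. For these $n$,
\[
D_n\le\sum_{j=0}^J\|\gamma^{n_j}-W^{n_j}\|_\infty
+\sum_{n_j>\log n}\|\I h^{(n_j)}\|_{(p)}+\sum_{n_j\le\log n}|R^{n_j}| .
\]
The first sum is $O(\log n)$ by \eqref{kmt}, because
$\log n_j\le(1-b)^j\log n$. By \eqref{small}, the second is $O(\delta_n)$ and the
third is $O(\sqrt{\log n})$. Now apply \eqref{linear}.\hfill$\Box$

\subsection{Proof of Proposition~\ref{classical}}

(a) Take $\lfloor2n/\log n\rfloor$ disjoint intervals of length $(\log n)/(4n)$ in
$[1/2,1]$. The increments of $\sqrt n\,\B_n$ over them are independent normal
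variables of variance $(\log n)/4$, up to a common $o_\P(1)$ term. Their minimum is
$-(2^{-1/2}+o_\P(1))\log n$. The increments of $\sqrt n\,\beta_n$ are all at least
$-(\log n)/4$. By the Cauchy--Schwarz inequality, those of
$\sqrt n\,g\cdot(\beta_n-\B_n)[\ell]$ are uniformly $O_\P(\sqrt{\log n})$. Hence
$\sqrt n\,\|Z_n\|_{(p)}\ge2^{-p}(\log n)/5$ with probability tending to one, and
\eqref{linear} gives the result.

(b) By \eqref{linear}, $\sqrt n\,Z_n-\sqrt{n-1}\,Z_{n-1}$ has
$\|\cdot\|_{(p)}$-norm $O(n^{1/q})$ a.s. Since
$\mathbb K(n,\cdot)-\mathbb K(n-1,\cdot)$ is a bridge, this difference equals
$-g\cdot\ell(U_n)+O(\sqrt{\log n})$ uniformly, a.s. The map
$x\mapsto\|g\cdot x\|_{(p)}$ is a norm on $\R^d$, so $|\ell(U_n)|=O(n^{1/q})$ a.s.
The zero--one law and the second Borel--Cantelli lemma give
$\ell\in L^q$.\hfill$\Box$

\subsection{Proof of Corollary~\ref{moments}}

For small $u$, let $h:=\one_{(0,u)}-\one_{(2u,3u)}$ and $r:=u^{p+1/2}$. By
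$(L_\lambda)$ and \eqref{parts}, every $f$ satisfies
\[
cu^{1-\lambda}\le|\langle h,\ell\rangle|
\le\sqrt{2u}\,\|\ell-f\|_2+3^pu^{p+1}V_p(f).
\]
Thus, for small $r$,
\begin{equation}\label{Klower}
K_p(r;\ell)\ge cr^{(1-2\lambda)/(2p+1)} .
\end{equation}
In particular $K_p(n^{-\epsilon^*};\ell)\ge cn^{1/q-1/2}$; when $q=2$ this follows
from \eqref{trivial}. Since $\tau_n(\ell)=o(n^{1/q-1/2})$, Theorem~\ref{main}
proves (a).

If $\ell$ is piecewise monotone, its truncation $f$ at $\pm n^{1/q}$ has
$V_0(f)\le Cn^{1/q}$ and $\|\ell-f\|_2\le Cn^{1/q-1/2}$. So
$K_0(n^{-1/2};\ell)\le Cn^{1/q-1/2}$. By \eqref{Klower}, condition \eqref{ascond}
holds for every $\epsilon\in(0,1/2]$ with $\epsilon<\epsilon^*$.
Theorem~\ref{as} proves (b).

For (c), choose $\omega_n\downarrow0$ so slowly that
$r_n':=\omega_nn^{-\epsilon^*}$ satisfies $r_n=o(r_n')$ and
$\sqrt n\,r_n'\to\infty$. Let $\ell_0(u):=-\int_u^1v^{-1-\lambda}dv$, which belongs
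to $L^q$. The function $f=\ell_0(\max(\cdot,u))$ has
$\|\ell_0-f\|_2\le Cu^{1/2-\lambda}$ and $V_p(f)\le Cu^{-p-\lambda}$. Hence
$K_p(r;\ell_0)\le Cr^{(1-2\lambda)/(2p+1)}$ for $r\le1$. As
$\epsilon^*\ge1/2-1/q$, both $K_p(r_n';\ell_0)$ and $r_n'$ are $o(n^{1/q-1/2})$.

We can therefore choose $2\le n_1<n_2<\cdots$ successively so that
$A_k:=2^{-k}n_k^{1/q}\ge k$ and
\[
K_p(r_{n_k}';\ell_0)+2^pr_{n_k}'\sum_{j<k}A_j\le A_kn_k^{-1/2}.
\]
Let $\ell$ be the centered version of $\ell_0+\sum_kA_k\one_{[1-1/n_k,1)}$. It is
increasing, belongs to $L^q$ and satisfies $(L_\lambda)$. Bound the steps with
$j<k$ by their weighted variation and the others by their $L^2$ norm. This gives
\[
K_p(r_{n_k}';\ell)\le3A_kn_k^{-1/2},\qquad\text{whereas}\qquad
\tau_{n_k}(\ell)\ge(A_k-C)n_k^{-1/2}.
\]
So $\Lambda_n(r_n')$ does not tend to zero.

It remains to realize $\ell$ in a model. Since $\ell$ is increasing and
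nonconstant, a multiple $s$ of $u-1/2$ has $\langle\ell,s\rangle=1$. Let $F$ be the
logistic distribution function and $F(t,\theta):=F(t)+\theta g(F(t))$, for $\theta$
in a small closed interval about $\theta_0=0$. Let $\widehat\theta_n$ be the
projection on this interval of the unbiased estimator
$n^{-1}\sum_{i\le n}\ell(F(X_i))$. Conditions (i)--(iii) hold, and a.s.\ $\zeta_n=0$
for large $n$. Theorem~\ref{main}(a) excludes the error $o_\P(r_n')$, and hence the
error $O_\P(r_n)$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{student}}

Since $Q(u)\sim-cu^{-1/\nu}$ as $u\downarrow0$, Corollary~\ref{moments} applies
with $\lambda=1/\nu$ and any $q\in[2,\nu)$. As $q\uparrow\nu$, the exponent
$\epsilon^*$ tends to $p+1/2$. This proves the upper bounds in (a) and (b). The
optimality in (a) is Proposition~\ref{classical}(a).

For the lower bound in (b), take $n=2^k$ and put
\[
M:=n^{1/\nu}k^{-2b/\nu},\qquad y:=(nk)^{1/\nu}.
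\]
Let $f$ be the truncation of $\ell=Q$ at $\pm M$, let $\psi:=\ell-f$, and let
$\chi_k$ be as in \eqref{test}. Then
\[
V_0(f)=2M,\qquad
\sqrt n\,\|\chi_k\|_2\le C\sqrt n\,M^{1-\nu/2}=CMk^b .
\]
The Gaussian tail bound and the Borel--Cantelli lemma give
$\sqrt n\,\B_n[\chi_k]=O(Mk^b\sqrt{\log k})$ a.s., whatever the joint law of the
bridges. Consider the event on which $\sqrt n\,\Delta_n^{(0)}=O((\log n)^b)$. By
\eqref{linear} and \eqref{test}, a.s.\ on this event,
\begin{equation}\label{toosmall}
\sum_{i\le n}\chi_k(U_i)=O\big(Mk^b\sqrt{\log k}\big)=o(y),
\end{equation}
where the last step uses $b(\nu-2)<1$.

On the other hand, $\chi_k(U_1)$ is symmetric. Since $\langle\psi,s\rangle\to0$ and
$M=o(y)$, for large $k$ we have
\[
\P\{|\chi_k(U_1)|>y\}\ge\P\{|X_1|>2y\}\ge c/(nk).
\]
Symmetry and L\'evy's inequality now give
\[
\P\Big\{\Big|\sum_{i\le n}\chi_k(U_i)\Big|>y\ \Big|\ U_1,\dots,U_{n/2}\Big\}
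\ge\frac14\,\P\Big\{\max_{n/2<i\le n}|\chi_k(U_i)|>y\Big\}\ge\frac ck .
\]
By the conditional Borel--Cantelli lemma, the sum exceeds $y$ in absolute value for
infinitely many $k$, a.s. Thus \eqref{toosmall} has probability zero, which
completes the proof.\hfill$\Box$

\appendix
\section{Some remaining questions}

Three boundary questions are not settled here. For rates $r_n=n^{-1/2+o(1)}$ with
$\sqrt n\,r_n\to\infty$, we have proved only the necessity of
$\Lambda_n(r_n)\to0$. Corollary~\ref{moments} does not decide whether the KMT rate
holds when $\epsilon^*=1/2$, for instance with exactly $2+1/p$ moments under
$(L_0)$. Finally, we have not proved that the logarithmic exponent $1/(\nu-2)$ in
Theorem~\ref{student}(b) is sharp for $2<\nu<3$.

\begin{thebibliography}{99}

\bibitem[Alvarez-Andrade et~al.(2016)]{ABL}
Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2016). Strong approximations for
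the $p$-fold integrated empirical process with applications to statistical tests.
arXiv:1611.04513.

\bibitem[Bergh and L\"ofstr\"om(1976)]{BL}
Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces}. Springer.

\bibitem[Berthet and Mason(2006)]{BM}
Berthet, P. and Mason, D.~M. (2006). Revisiting two strong approximation results of
Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51, 155--172.

\bibitem[Breiman(1967)]{Breiman}
Breiman, L. (1967). On the tail behavior of sums of independent random variables.
\emph{Z. Wahrsch. Verw. Gebiete} 9, 20--25.

\bibitem[Bretagnolle and Massart(1989)]{BrM}
Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the
nonasymptotic viewpoint. \emph{Ann. Probab.} 17, 239--256.

\bibitem[Burke et~al.(1979)]{BCCR}
Burke, M.~D., Cs\"org\H{o}, M., Cs\"org\H{o}, S. and R\'ev\'esz, P. (1979).
Approximations of the empirical process when parameters are estimated.
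\emph{Ann. Probab.} 7, 790--810.

\bibitem[Cattaneo et~al.(2026)]{CMU}
Cattaneo, M.~D., Masini, R.~P. and Underwood, W.~G. (2026). Higher-order Yurinskii
coupling. arXiv:2611.41795.

\bibitem[Cattaneo and Yu(2024)]{CY}
Cattaneo, M.~D. and Yu, R. (2024). Strong approximations for empirical processes
indexed by Lipschitz functions. arXiv:2406.04191.

\bibitem[Cs\"org\H{o} et~al.(1986)]{CCHM}
Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.~M. (1986). Weighted
empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.

\bibitem[Durbin(1973)]{Durbin}
Durbin, J. (1973). Weak convergence of the sample distribution function when
parameters are estimated. \emph{Ann. Statist.} 1, 279--290.

\bibitem[Hairer et~al.(2011)]{HMS}
Hairer, M., Mattingly, J.~C. and Scheutzow, M. (2011). Asymptotic coupling and a
general form of Harris' theorem with applications to stochastic delay equations.
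\emph{Probab. Theory Related Fields} 149, 223--259.

\bibitem[Koltchinskii(1994)]{Kol}
Koltchinskii, V.~I. (1994). Koml\'os--Major--Tusn\'ady approximation for the general
empirical process and Haar expansions of classes of functions.
\emph{J. Theoret. Probab.} 7, 73--118.

\bibitem[Koml\'os et~al.(1975)]{KMT}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of
independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32,
111--131.

\bibitem[Li and Wu(2026)]{LW}
Li, X. and Wu, W.~B. (2026). Sharp dependence conditions for
Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775.

\bibitem[Rio(1994)]{Rio}
Rio, E. (1994). Local invariance principles and their application to density
estimation. \emph{Probab. Theory Related Fields} 98, 21--45.

\bibitem[Thorisson(2000)]{Thorisson}
Thorisson, H. (2000). \emph{Coupling, Stationarity, and Regeneration}. Springer.

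\end{thebibliography}

\end{document}
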